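\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\Hs}{\textup{(H$_*$)}}

\begin{document}

\title{\bf The Sharp Coercivity Condition for a Nonlocal Stochastic Control Problem with Elliptic Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ani\c{t}a and Di Persio considered a Fokker--Planck equation on $\R^d$ with square-integrable data, steered through $(I-\Delta)^{-1}u$ by a bounded, time-independent control $u\ge0$ in a weighted $L^2$ space. The control costs $\int\jp{x}^{2\beta}h(u)\,dx$, with $\beta>0$. They obtained an optimal control when $h$ is convex and $h(s)\ge cs^2$. We determine all continuous $h\ge0$ with $h(0)=0$ for which an optimal control exists for every admissible choice of the data. For their deterministic problem, the exact condition is that $h$ be convex and $h(s)\ge cs^3$. If the initial density must have a finite moment of order $m$, the critical exponent becomes
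\[
3+\min\Big\{1,\frac2d\Big\}\min\Big\{\frac m\beta,\frac{d+2m}{d+2\beta}\Big\},
\]
with $4/d$ in place of $2/d$ when only the drift is controlled. All borderline cases are settled. The main tools are matching upper and lower bounds for the decay of optimal controls at infinity.
\end{abstract}

\section{Introduction}

Existence proofs in optimal control usually require the cost to dominate the norm of the control. A hypothesis of this kind, a quadratic lower bound, is used in \cite{AD26} for a population steered by a diffusing substance. Here we find exactly how far it can be weakened, and we construct problems with no optimal control for every cost beyond that limit.

Fix $d\ge1$, $T,M_0>0$ and $\beta\ge0$. Let $\cS=(I-\Delta)^{-1}$, $\jp{x}=(1+|x|^2)^{1/2}$ and
\[
\cV=\{u\in L^\infty(\R^d);\ 0\le u\le M_0\},\qquad
\cU_\beta=\{u\in\cV;\ \jp{x}^\beta u\in L^2(\R^d)\}.
\]
The problem, posed in \cite{AD26} for $\beta>0$, is
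\[
\underset{u\in\cU_\beta}{\text{Minimize}}\quad J(u)=J_0(u)+\int_{\R^d}\jp{x}^{2\beta}h(u(x))\,dx. \tag{P}
\]
Throughout, $h:[0,M_0]\to[0,\infty)$ is continuous and $h(0)=0$. The state cost is
\[
J_0(u)=\int_0^T\!\!\int_{\R^d}G\rho^u\,dx\,dt+\int_{\R^d}G_T\,\rho^u(T)\,dx,
\]
and $\rho^u$ solves, in the weak sense,
\begin{equation}\label{FP}
\partial_t\rho=-\nabla\cdot\big(b(x,\cS u)\rho\big)+\tfrac12\partial_{ij}\big(q_{ij}(x,\cS u)\rho\big),\qquad \rho(0)=\rho_0.
\end{equation}
We keep the hypotheses of \cite{AD26} on the \emph{data} $(b,q,\rho_0,G,G_T)$.
\begin{itemize}
\item[\bf(H1)] $b$, $\nabla_xb$, $\partial_sb$, $\partial_s^2b$ are bounded and continuous in $(x,s)\in\R^d\times[0,M_0]$.
\item[\bf(H2)] The matrix $q(x,s)$ is of class $C_b^2$, symmetric and uniformly positive definite.
\item[\bf(H3)] $\rho_0$ is a square-integrable probability density.
\item[\bf(H4)] $G$ and $G_T$ are non-negative and square-integrable.
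\end{itemize}
By \cite[Theorem 3.2]{AD26}, an optimal control exists if $\beta>0$, $h$ is convex and $h(s)\ge cs^2$ for some $c>0$.

For $m\ge0$ we consider two classes:
\begin{align*}
\cD_1(m)&=\Big\{\text{data satisfying (H1)--(H4) and }\int\jp{x}^m\rho_0\,dx<\infty\Big\},\\
\cD_2(m)&=\{\text{data in $\cD_1(m)$ with $q$ independent of $s$}\}.
\end{align*}
The deterministic problem of \cite{AD26} corresponds to $\cD_1(0)$. Its stochastic version assumes $\mathbb E|X_0|^2<\infty$, which means $m=2$. In $\cD_2(m)$ only the drift is controlled.

Fix $m\ge0$ and $n\in\{1,2\}$. Set
\[
\alpha=\min\Big\{1,\frac{2n}d\Big\},\qquad
\kappa=\begin{cases}m/\beta,&m<\beta,\\ (d+2m)/(d+2\beta),&m\ge\beta.\end{cases}
\]
Let $\omega(\eps)=1$ for $\eps\ge1$, and for $0<\eps\le1$ let
\[
\omega(\eps)=\eps^\alpha\quad\text{if }d\ne2n,\qquad
\omega(\eps)=\eps\sqrt{1+\log(1/\eps)}\quad\text{if }d=2n.
\]
With $\Lambda(s)=s^3\omega(s^\kappa)/h(s)\in(0,\infty]$, our condition is the following.
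\begin{itemize}
\item[\bf(H$_*$)] If $m\le\beta$, then $\Lambda$ is bounded on $(0,M_0]$. If $m>\beta$, then
\[
\int_0^{M_0}\Lambda(s)^\nu\,\frac{ds}s<\infty,\qquad\text{where }\nu=\frac{d+2\beta}{\alpha(m-\beta)}.
\]
\end{itemize}
The main result, Theorem \ref{main}, says that \emph{$(P)$ has an optimal control for all data in $\cD_n(m)$ if and only if $h$ is convex and satisfies \Hs}.

For $m=0<\beta$, condition \Hs\ reads $h(s)\ge cs^3$. In general the critical power is $3+\alpha\kappa$. For instance, if $d=3$, $\beta=1$ and $m=2$, it equals $59/15$ for $n=1$ and $22/5$ for $n=2$. The cost $h(s)=s^4$ then always yields an optimal control when the substance acts only on the drift, and may yield none when it acts on the diffusion.

The closest earlier results are those of \cite{AD26} and of its predecessor \cite{AD25}, where the controls are supported in a bounded set. Both assume a quadratic lower bound on $h$. More general costs are suggested in \cite[Section 5]{AD26}, without a statement. For existence and optimality conditions with a controlled drift, see \cite{BB,FG}. Our sufficiency proof minimizes over a larger set and then uses optimality to return to the smaller one. This strategy appears in \cite{CW}, where the issue is boundedness of the control. Spatial localization in optimal control is studied in \cite{GOSW}, and conjugation by exponential weights is classical \cite{Aronson,Davies}. The main new ingredient is Proposition \ref{lower}, which attains our upper estimate simultaneously in every unit cube and for every control.

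Section 2 measures, from above and from below, the effect on $J_0$ of a local change of the control. Section 3 deduces the decay of optimal controls. The characterization is proved in Section 4 and discussed in Section 5. The Appendix states the parabolic results that we quote.

\medskip\noindent
{\bf Notations.} Repeated spatial indices are summed, and $B_r$ is the ball of radius $r$ about $0$. The symbols $\iint$ and $\|\cdot\|$ denote the integral and the $L^2$ norm on $(0,T)\times\R^d$, while $\|\cdot\|_p$ is the norm of $L^p(\R^d)$. We write $L^2H^r$ for $L^2(0,T;H^r(\R^d))$. Weak solutions belong to $L^2H^1\cap W^{1,2}(0,T;H^{-1})$. For $k\in\Z^d$ and $t>0$,
\[
Q_k=k+[-\tfrac12,\tfrac12)^d,\qquad w_k(x)=e^{-\jp{x-k}/4},\qquad \Gamma_t(x)=(2\pi t)^{-d/2}e^{-|x|^2/2t}.
\]
Positive constants $c,C$, including those implicit in $\asymp$, never depend on the cube or on the controls.

\section{Sensitivity of the state cost}

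Let $\ell^1_+$ be the set of summable families $z=(z_k)_{k\in\Z^d}$ of strictly positive numbers, and put
\[
Y_k(z)=z_k\,\omega\big(\sqrt{z_k}\,\jp{k}^{-m}\big).
\]
We shall show that these quantities describe the largest possible sensitivity of $J_0$ to the values of the control in $Q_k$.

The function $\omega$ is non-decreasing and $\omega(\eps)/\eps^\alpha$ is non-increasing. Hence $Y_k(z)$ increases with $z_k$, and for $K\ge1$
\begin{equation}\label{scal}
\omega(K\eps)\le K^\alpha\omega(\eps),\qquad KY_k(z)\le Y_k(Kz)\le K^{3/2}Y_k(z).
\end{equation}
Splitting the integral at $t=\eps^{4/d}$ gives
\begin{equation}\label{omega}
\int_0^Tt^{n-1}\min\{1,\eps^2t^{-d/2}\}\,dt\asymp\omega(\eps)^2,\qquad \eps>0.
\end{equation}

Recall that $\cS u=\cB*u$, where the Bessel kernel $\cB$ is positive and radially decreasing, $\int\cB=1$ and $\nabla\cB\in L^1$. For $|x|\ge1$ one has $\cB\asymp|\nabla\cB|\asymp|x|^{(1-d)/2}e^{-|x|}$. In particular, for $u\in\cV$ the functions $\cS u$ take values in $[0,M_0]$ and are bounded in $C^1_b$.

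\begin{lemma}\label{kernel}
If $f$ vanishes outside $Q_k$, then $|\cS f|+|\nabla\cS f|\le C\|f\|_\infty w_k^2$. If $E\subset Q_k$ and $|E|\ge\frac12$, then $\xi=\cS\mathbf 1_E$ satisfies $\xi\ge c$ on $Q_k$ and $|\nabla\xi|\le C\xi$ on $\R^d$.
\end{lemma}

\begin{proof}
The first claim holds because $e^{|x|/2}(\cB+|\nabla\cB|)$ is integrable. Where $|x-k|\le2\sqrt d$, we have $\xi\ge\frac12\inf_{B_{3\sqrt d}}\cB$ and $|\nabla\xi|\le\|\nabla\cB\|_1$. Elsewhere we use $|\nabla\cB|\le C\cB$ outside $B_1$.
\end{proof}

For $u\in\cV$ write $b^u=b(\cdot,\cS u)$, $q^u=q(\cdot,\cS u)$ and
\[
L_u=\tfrac12q^u_{ij}\partial_{ij}+b^u\cdot\nabla,\qquad
a_u(\rho,p)=\int\Big(\tfrac12\partial_j(q^u_{ij}\rho)\,\partial_ip-\rho\,b^u\cdot\nabla p\Big)dx.
\]
Thus $a_u(\rho,p)=-\int\rho L_up$ for $\rho\in H^1$ and $p\in H^2$. The matrices $q^u$ are uniformly Lipschitz, so the results of the Appendix apply uniformly in $u\in\cV$. In particular $J_0$ is defined on all of $\cV$. Let $p^u$ be the weak solution of
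\[
\partial_tp+L_up=-G,\qquad p(T)=G_T.
\]
By (H1) and (H2),
\begin{equation}\label{form}
|(a_u-a_v)(\rho,p)|\le C\int\big(|\cS(u-v)|+|\nabla\cS(u-v)|\big)(|\rho|+|\nabla\rho|)\,|\nabla p|\,dx.
\end{equation}
The next lemma is the usual duality identity; compare \cite[Sections 3 and 4]{AD26}.

\begin{lemma}\label{duality}
For $u,v\in\cV$, and square-integrable $G,G_T$ of any sign,
\begin{equation}\label{incr}
J_0(v)-J_0(u)=\int_0^T(a_u-a_v)(\rho^v,p^u)\,dt.
\end{equation}
The integrand equals $\int\rho^v(L_v-L_u)p^u\,dx$ whenever $p^u(t)\in H^2$. Moreover, $J_0$ is sequentially weakly$^*$ continuous on $\cV$.
\end{lemma}

\begin{proof}
We have $\frac d{dt}\int\rho^vp^u=(a_u-a_v)(\rho^v,p^u)-\int G\rho^v$. So the right side of \eqref{incr} equals $J_0(v)-\int\rho_0p^u(0)$, and the choice $v=u$ shows that $\int\rho_0p^u(0)=J_0(u)$.

If $u_j\to u$ weakly$^*$, then $\cS(u_j-u)$ and its gradient tend to zero pointwise and boundedly. Since $\rho^{u_j}$ is bounded in $L^2H^1$, continuity follows from \eqref{form}, the Cauchy--Schwarz inequality and dominated convergence.
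\end{proof}

\begin{lemma}\label{adjoint}
Let $w=w_k$ or $w=w_k^{-1}$, and let $p$ be the weak solution of $\partial_tp+L_up=-f$ with square-integrable $f$ and $p(T)$. Then
\[
\|wp\|_{L^2H^1}+\|(T-t)wp\|_{L^2H^2}\le C\big(\|wf\|+\|wp(T)\|_2\big).
\]
If $p(T)=0$, then also $\|wp\|_{L^2H^2}\le C\|wf\|$.
\end{lemma}

\begin{proof}
We may assume that the right sides are finite. The operator $\tilde L=wL_uw^{-1}$ has the same principal part as $L_u$, and its other coefficients are bounded uniformly in $k$ and $u$. The function $y=wp$ solves $\partial_ty+\tilde Ly=-wf$. For the unbounded weight, this is seen by solving for $y$ first, multiplying by $w_k$ and using uniqueness. Now apply Proposition \ref{parabolic}, with time reversed, to $y$ and to $(T-t)y$. The latter vanishes at $T$ and has source $(T-t)wf+y$.
\end{proof}

\begin{lemma}\label{state}
Suppose that $\|w_k\rho_0\|_2^2\le z_k$ and $\jp{k}^m\|w_k\rho_0\|_1\le z_k$. Then, for $u\in\cV$ and scalar or vector-valued $f\in L^2H^{n-1}$,
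\[
\iint w_k\rho^u|f|\le C\,\frac{Y_k(z)}{\sqrt{z_k}}\,\|f\|_{L^2H^{n-1}},\qquad
\|w_k\rho^u\|_{L^2(T/2,T;H^1)}\le C\,\frac{Y_k(z)}{\sqrt{z_k}}.
\]
\end{lemma}

\begin{proof}
Put $\eps=\sqrt{z_k}\jp{k}^{-m}$. Proposition \ref{gauss} and the inequality $w_k(x)\le e^{|x-y|/4}w_k(y)$ give, for some constant $C_0$,
\[
0\le w_k\rho^u(t)\le C\varphi_t,\qquad\varphi_t:=\Gamma_{C_0t}*(w_k\rho_0).
\]
By Young's inequality, $\|\varphi_t\|_2^2\le Cz_k\min\{1,\eps^2t^{-d/2}\}$. Since $\int_0^Tt^{l-1}e^{-C_0t|y|^2}dt\asymp\jp{y}^{-2l}$ for $l=1,2$, Plancherel's theorem and \eqref{omega} yield
\[
\int_0^T\|\varphi_t\|_{H^{1-n}}^2dt\le C\int_0^Tt^{n-1}\|\varphi_t\|_2^2\,dt\le Cz_k\,\omega(\eps)^2.
\]
The first estimate follows, because passing from $f$ to $|f|$ increases neither the $L^2$ norm nor the $H^1$ norm.

Next, $y=w_k\rho^u$ solves $\partial_ty=(w_k^{-1}L_uw_k)^*y$, and $\|y(T/2)\|_2\le C\sqrt{z_k}\min\{1,\eps\}\le C\sqrt{z_k}\,\omega(\eps)$. Proposition \ref{parabolic} on $(T/2,T)$ gives the second estimate.
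\end{proof}

\begin{proposition}\label{upper}
For any data in $\cD_n(m)$ there is $z\in\ell^1_+$ such that
\[
|J_0(v)-J_0(u)|\le Y_k(z)\,\|v-u\|_\infty
\]
for all $k$ and all $u,v\in\cV$ that agree outside $Q_k$.
\end{proposition}

\begin{proof}
Let
\[
z_k=\jp{k}^m\|w_k\rho_0\|_1+\|w_k\rho_0\|_2^2+\|w_kG\|^2+\|w_kG_T\|_2^2.
\]
Then $z\in\ell^1_+$, because $\sum_k\jp{k}^mw_k(x)\le C\jp{x}^m$ and $\sum_kw_k^2\le C$. Put $\delta=\|v-u\|_\infty$ and split \eqref{incr} at $T/2$. By \eqref{form} and Lemmas \ref{kernel}, \ref{adjoint} and \ref{state}, the modulus of the part over $(T/2,T)$ is at most
\[
C\delta\,\|w_k\rho^v\|_{L^2(T/2,T;H^1)}\|w_kp^u\|_{L^2H^1}\le C\delta Y_k(z).
\]
For $t<T/2$ we have $|(L_v-L_u)p^u|\le C\delta w_k|f|$, where $f=w_k(\nabla p^u,\nabla^2p^u)$ if $n=1$ and $f=w_k\nabla p^u$ if $n=2$. In both cases Lemma \ref{adjoint} gives $\|f\mathbf 1_{t<T/2}\|_{L^2H^{n-1}}\le C\sqrt{z_k}$. By Lemma \ref{state}, this part is also bounded by $C\delta Y_k(z)$. Replacing $z$ by a multiple removes the constant, by \eqref{scal}.
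\end{proof}

This estimate is attained with very simple coefficients. Let $\mathbf e=(1,0,\dots,0)$.

\begin{proposition}\label{lower}
For any $z\in\ell^1_+$ there are data in $\cD_n(m)$ such that
\[
J_0(u+\delta\mathbf 1_E)-J_0(u)\le-\delta\,Y_k(z)
\]
whenever $k\in\Z^d$, $E\subset Q_k$, $|E|\ge\frac12$, $\delta>0$ and $u,\,u+\delta\mathbf 1_E\in\cV$. One can take $G_T=0$ and, for some $\eta\in(0,1]$,
\[
(b,q)=\big(0,(1+\eta s)I\big)\ \text{ if }n=1,\qquad (b,q)=(\eta s\,\mathbf e,\,I)\ \text{ if }n=2.
\]
\end{proposition}

\begin{proof}
With these coefficients $L_u=\frac12\Delta+\eta(\cS u)A$, where $A=\frac12\Delta$ if $n=1$ and $A=\partial_1$ if $n=2$. Note that $A$ has order $3-n$. The constants in the preceding lemmas, and those below, are uniform in $\eta\in(0,1]$.

\medskip\noindent{\bf Step 1: the data.}
Since $J_0$ is bilinear in $(\rho_0,G)$, we may ignore the normalization of $\rho_0$, and it suffices to obtain the bound $-c\delta Y_k(z)$. By \eqref{scal} we may then replace $z_k$ by a small fixed multiple of $\sum_jz_je^{-|j-k|/8}$. So we assume
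\[
z_k\le1,\qquad z_j\le e^{|j-k|/8}z_k\qquad(j,k\in\Z^d).
\]
For a number $0<t_0\le\min\{T,\frac14\}$, to be fixed in Step 2, set
\[
\eps_k=\sqrt{z_k}\,\jp{k}^{-m},\qquad \mu_k=z_k\jp{k}^{-m},\qquad \tau_k=\tfrac12t_0\,\eps_k^{4/d}.
\]
The masses $\mu_k$ vary slowly:
\begin{equation}\label{slow}
\mu_j\le C\jp{j-k}^me^{|j-k|/8}\mu_k.
\end{equation}
Let
\[
D_k=\Big\{(t,x);\ \tau_k<t<t_0,\ \big|x-k+\tfrac12\sqrt t\,\mathbf e\big|<\tfrac14\sqrt t\Big\}\subset(0,T)\times Q_k
\]
and $\gamma_k=t^{(n-1-d)/2}\mathbf 1_{D_k}$. We take
\[
\rho_0=\sum_k\mu_k\Gamma_{\tau_k}(\cdot-k),\qquad G=\sum_k\sqrt{z_k}\,\frac{\gamma_k}{\|\gamma_k\|}.
\]
The following bounds have constants depending on $t_0$. First,
\begin{equation}\label{gamma}
\|\gamma_k\|^2=c\int_{\tau_k}^{t_0}t^{n-1-d/2}dt\asymp\frac{\omega(\eps_k)^2}{\eps_k^2}.
\end{equation}
Next, the $L^1$ and $L^2$ norms of $w_k\Gamma_{\tau_j}(\cdot-j)$ are at most $Ce^{-|j-k|/4}$ and $Ce^{-|j-k|/4}/\eps_j$, respectively. Since $\mu_j/\eps_j=\sqrt{z_j}$, summation over $j$ gives
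\begin{equation}\label{local}
\jp{k}^m\|w_k\rho_0\|_1+\|w_k\rho_0\|_2^2+\|w_kG\|^2\le Cz_k.
\end{equation}
Summing over $k$ shows that, after normalization, the data belong to $\cD_n(m)$.

Put $v=u+\delta\mathbf 1_E$ and $\xi=\cS\mathbf 1_E$. For the zero control, $\rho^0(t)=\Gamma_t*\rho_0$ and $p^0(r)=\int_r^T\Gamma_{t-r}*G(t)\,dt$. As $G_T=0$, we have $p^u\in L^2H^2$, and \eqref{incr} becomes
\begin{equation}\label{split}
\frac{J_0(v)-J_0(u)}{\eta\delta}=\iint\rho^0\xi Ap^0+\iint\rho^v\xi A(p^u-p^0)+\iint(\rho^v-\rho^0)\xi Ap^0.
\end{equation}
Call these integrals $I_1,I_2,I_3$.

\medskip\noindent{\bf Step 2: the main term.}
We have
\[
I_1=\int_0^T\!\!\int_0^t\!\int G(t)\,\big[(A^*\Gamma_{t-r})*(\xi\rho^0(r))\big]\,dx\,dr\,dt.
\]
The time integrals may be exchanged because $\xi\rho^0\in L^2H^1$ and convolution with $A\Gamma_r$ has norm at most $Cr^{-1/2}$ from $L^2$ to $H^{-1}$.

By Lemma \ref{kernel}, $|\xi(y)-\xi(x)|\le(e^{C|x-y|}-1)\xi(x)$. Also
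\[
|A^*\Gamma_r(y)|\,(e^{C|y|}-1)\le C'r^{(n-2)/2}\Gamma_{2r}(y),\qquad 0<r\le T.
\]
Therefore
\[
\big|(A^*\Gamma_{t-r})*(\xi\rho^0(r))-\xi A^*\rho^0(t)\big|\le C(t-r)^{(n-2)/2}\,\xi\,(\Gamma_{2t-r}*\rho_0).
\]
Using $\Gamma_{2t-r}\le2^{d/2}\Gamma_{2t}$ and integrating in $r$, we obtain
\[
I_1\le\iint G\,\xi\,\Theta,\qquad\Theta:=tA^*\rho^0(t)+Ct^{n/2}\,\Gamma_{2t}*\rho_0.
\]

We claim that $\Theta$ is negative on every $D_j$ when $t_0$ is small. Let $(t,x)\in D_j$, $y=x-j$ and $r=t+\tau_j\in[t,2t]$. Then $|y|^2\le\frac9{16}r$ and $y_1\le-\frac14\sqrt t$. The formulas
\[
\Delta\Gamma_r(y)=\frac{|y|^2/r-d}{r}\,\Gamma_r(y),\qquad-\partial_1\Gamma_r(y)=\frac{y_1}r\,\Gamma_r(y)
\]
show, for both values of $n$, that $tA^*\Gamma_r(y)\le-ct^{(n-1-d)/2}$. Moreover $\Gamma_{2t+\tau_j}(y)\le t^{-d/2}$.

For $i\ne j$ we have $|x-i|\ge|i-j|/2$, so that
\[
|A^*\Gamma_{t+\tau_i}(x-i)|+\Gamma_{2t+\tau_i}(x-i)\le Ce^{-c|i-j|^2}.
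\]
By \eqref{slow}, these bumps together contribute at most $C\mu_jt^{n/2}$ to $\Theta$. Hence
\[
\Theta\le\mu_j\,t^{(n-1-d)/2}\big(-c+C\sqrt t\big)\quad\text{on }D_j.
\]
The constants here do not depend on $t_0$. We can therefore fix $t_0$ so that $\Theta\le-c\mu_j\gamma_j$ on $D_j$ for all $j$. Keeping only the contribution of $D_k$, where $\xi\ge c$, we get from \eqref{gamma}
\[
I_1\le-c\,\mu_k\sqrt{z_k}\,\|\gamma_k\|\le-cY_k(z).
\]

\medskip\noindent{\bf Step 3: the errors.}
By \eqref{local}, Lemma \ref{state} applies with a multiple of $z$. We shall also use $\xi\le Cw_k^2$, and $\|wA\varphi\|_{H^{n-1}}\le C\|w\varphi\|_{H^2}$ for $w=w_k^{\pm1}$.

Lemma \ref{adjoint} gives $\|w_kAp^0\|\le C\sqrt{z_k}$. Since $(\partial_t+L_u)(p^u-p^0)=-\eta(\cS u)Ap^0$, the same lemma gives $\|w_k(p^u-p^0)\|_{L^2H^2}\le C\eta\sqrt{z_k}$. By Lemma \ref{state},
\[
|I_2|\le C\iint w_k\rho^v\,|w_kA(p^u-p^0)|\le C\eta Y_k(z).
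\]
For $I_3$, let $\tilde p$ solve $\partial_t\tilde p+\frac12\Delta\tilde p=-\xi Ap^0$ with $\tilde p(T)=0$. Lemma \ref{adjoint} with the growing weight yields
\[
\|w_k^{-1}\tilde p\|_{L^2H^2}\le C\|w_k^{-1}\xi Ap^0\|\le C\sqrt{z_k}.
\]
Apply \eqref{incr} to the controls $v$ and $0$, with running cost $\xi Ap^0$. This gives
\[
|I_3|=\eta\Big|\iint\rho^v(\cS v)A\tilde p\Big|\le C\eta\iint w_k\rho^v\,|w_k^{-1}A\tilde p|\le C\eta Y_k(z).
\]
The right side of \eqref{split} is thus at most $(-c+C\eta)Y_k(z)$. It remains to fix $\eta$ small.
\end{proof}

\section{Decay of optimal controls}

In this section $h$ is convex. Then $h$ is non-decreasing, and so is the function defined by $g(s)=h(s)/s$ and $g(0)=0$. By a \emph{minimizer} we mean a control that minimizes $J$ either over $\cU_\beta$ or over $\cV$. It has finite cost, since $J(0)<\infty$, and it cannot be improved by a change within one cube.

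\begin{theorem}\label{decay}
Let $h$ be convex.
\begin{itemize}
\item[\rm(i)] For any data in $\cD_n(m)$, $J$ attains its minimum over $\cV$. Moreover, there is $z\in\ell^1_+$ such that every minimizer $u$ satisfies
\[
\jp{k}^{2\beta}\int_{Q_k}g(u)\,dx\le Y_k(z),\qquad k\in\Z^d.
\]
\item[\rm(ii)] For any $z\in\ell^1_+$ there are data in $\cD_n(m)$ such that every minimizer $u$ satisfies, for all $k\in\Z^d$ and $s\in(0,M_0]$,
\[
\jp{k}^{2\beta}g(s)\le Y_k(z)\quad\Longrightarrow\quad\big|\{x\in Q_k;\ u(x)\ge s/2\}\big|\ge\tfrac12.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) The set $\cV$ is sequentially weakly$^*$ compact. By convexity, $\int_{B_R}\jp{x}^{2\beta}h(u)$ is sequentially weakly$^*$ lower semicontinuous, and hence so is its supremum over $R$. Together with Lemma \ref{duality}, this shows that the minimum is attained.

Take $z$ from Proposition \ref{upper}. Given a minimizer $u$ and $\delta>0$, let $v=(u-\delta)^+$ on $Q_k$ and $v=u$ elsewhere. On $Q_k$ we have $h(v)\le vg(u)$, so $h(u)-h(v)\ge\min\{u,\delta\}g(u)$. Optimality gives
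\[
\int_{Q_k}\jp{x}^{2\beta}\min\{u,\delta\}\,g(u)\,dx\le J_0(v)-J_0(u)\le\delta Y_k(z).
\]
Divide by $\delta$ and let $\delta\downarrow0$, using monotone convergence. Since $\jp{x}\asymp\jp{k}$ on $Q_k$, the claim holds for a multiple of $z$.

(ii) Apply Proposition \ref{lower} to $Kz$, where $K\ge1$. If the implication fails, the set $E=\{x\in Q_k;\ u<s/2\}$ has measure greater than $\frac12$. The control $v=u+\frac s2\mathbf 1_E$ is at most $s$ on $E$, so it is admissible, and
\[
J(v)-J(u)\le-\tfrac12KsY_k(z)+C\jp{k}^{2\beta}h(s)\le\big(C-\tfrac12K\big)sY_k(z).
\]
Here $C$ depends only on $d$ and $\beta$. For $K>2C$ this contradicts optimality.
\end{proof}

The theorem gives new information even for the quadratic cost.

\begin{corollary}
Let $h(s)=s^2$. For any data in $\cD_n(m)$, every optimal control of $(P)$ satisfies
\[
\int_{\R^d}\frac{\jp{x}^{2\beta}}{\omega(\jp{x}^{-m})}\,u(x)\,dx<\infty.
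\]
If the integrand is multiplied by any measurable $\psi\ge0$ that tends to infinity as $|x|\to\infty$, then there are data in $\cD_n(m)$ for which the integral diverges for every optimal control.
\end{corollary}

\begin{proof}
The first claim follows from (i) and $Y_k(z)\le Cz_k\,\omega(\jp{k}^{-m})$. For the second, choose distinct $k_j$ with $\psi\ge8^j$ on $Q_{k_j}$, and $z\in\ell^1_+$ with $z_{k_j}=4^{-j}$. By \eqref{scal}, (ii) applies in $Q_{k_j}$ with
\[
s=\min\{1,M_0\}\,8^{-j}\,\omega(\jp{k_j}^{-m})\,\jp{k_j}^{-2\beta}.
\]
Each of these cubes then contributes at least $c>0$ to the integral.
\end{proof}

\section{Existence and non-existence of an optimal control}

\begin{theorem}\label{main}
Let $d\ge1$, $T,M_0>0$, $\beta,m\ge0$ and $n\in\{1,2\}$. Let $h:[0,M_0]\to[0,\infty)$ be continuous, with $h(0)=0$. Problem $(P)$ has an optimal control for all data in $\cD_n(m)$ if and only if $h$ is convex and satisfies \Hs.
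\end{theorem}

The proof occupies the next three subsections. We first record two facts for convex $h$ and $m>\beta$. In this case put
\begin{equation}\label{dyadic}
s_j=2^{-j}M_0,\qquad\lambda_j=\min\{1,\Lambda(s_j)\}.
\end{equation}
By \eqref{scal} and the monotonicity of $h$, we have $c\Lambda(s_{j-1})\le\Lambda(s)\le C\Lambda(s_j)$ on $[s_j,s_{j-1}]$. Also, if one $\Lambda(s_j)$ is infinite, so are all later ones. It follows that \Hs\ is equivalent to $\sum_j\lambda_j^\nu<\infty$, and that it implies $\Lambda(s_j)\le C\lambda_j$.

Secondly, $\kappa-1=2/(\alpha\nu)$. Hence, for $s,R>0$,
\begin{equation}\label{radius}
s^2R^{d+2\beta}=X\quad\Longrightarrow\quad sR^{\beta-m}=s^\kappa X^{-1/(\alpha\nu)}.
\end{equation}

\subsection{Sufficiency}

Let $h$ be convex and satisfy \Hs, and let $u$ minimize $J$ over $\cV$. It is enough to show that $u\in\cU_\beta$. Take $z$ from Theorem \ref{decay}(i) and put $\ell_k=\sqrt{z_k}\jp{k}^{-\beta}$. Then
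\begin{equation}\label{basic}
\int_{Q_k}g(u)\le\ell_k^2\,\omega\big(\ell_k\jp{k}^{\beta-m}\big),\qquad\sum_k\jp{k}^{2\beta}\ell_k^2<\infty.
\end{equation}

\noindent{\bf Case $m\le\beta$.}
Here $\kappa\le1$ and $\beta-m=\beta(1-\kappa)$. For all but finitely many $k$ we have $z_k\le1$, so
\[
\ell_k\jp{k}^{\beta-m}=\ell_k^\kappa\,z_k^{(1-\kappa)/2}\le\ell_k^\kappa.
\]
Where $u>\ell_k$, we have $u^2=\Lambda(u)g(u)/\omega(u^\kappa)\le Cg(u)/\omega(\ell_k^\kappa)$. By \eqref{basic}, $\int_{Q_k}u^2\le C\ell_k^2$ for these $k$. Thus $u\in\cU_\beta$.

\medskip\noindent{\bf Case $m>\beta$.}
Define $R_j$ by $s_j^2R_j^{d+2\beta}=\lambda_j^\nu$. The points $x\in Q_k$ with $u(x)\le2\ell_k$, taken over all $k$, contribute a finite amount to $\int\jp{x}^{2\beta}u^2$. At any other point $x\in Q_k$ there is a unique $j\ge1$ with $s_j<u(x)\le2s_j$, and then $s_j>\ell_k$.

The points for which $\jp{k}<R_j$ contribute at most
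\[
C\sum_js_j^2\sum_{\jp{k}<R_j}\jp{k}^{2\beta}\le C\sum_js_j^2R_j^{d+2\beta}=C\sum_j\lambda_j^\nu<\infty.
\]
If $\jp{k}\ge R_j$, then \eqref{radius} and \eqref{scal} give
\[
\omega\big(\ell_k\jp{k}^{\beta-m}\big)\le\omega\big(s_j^\kappa\lambda_j^{-1/\alpha}\big)\le\frac{\omega(s_j^\kappa)}{\lambda_j}\le C\,\frac{g(s_j)}{s_j^2}\le C\,\frac{g(u(x))}{u(x)^2}.
\]
By \eqref{basic}, the integral of $u^2$ over these points of $Q_k$ is at most $C\ell_k^2$. Again $u\in\cU_\beta$.

\subsection{Necessity of the growth condition}

Let $h$ be convex and violate \Hs.

\medskip\noindent{\bf Step 1: reduction.}
We shall find levels $s_j\in(0,M_0]$ with $s_{j+1}\le s_j/2$, numbers $\theta_j\in(0,1]$ and finite sets $K_j\subset\Z^d$ with the following properties. With $W_j=s_j^2\sum_{k\in K_j}\jp{k}^{2\beta}$,
\begin{gather}
\sum_jW_j=\infty,\qquad\sum_j\theta_j^2W_j<\infty,\label{N1}\\
g(s_j)\le C\theta_j^3s_j^2\,\omega\big(s_j\jp{k}^{\beta-m}\big)\quad\text{for all $j$ and all }k\in K_j.\label{N2}
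\end{gather}
Given these, put
\[
z_k=e^{-|k|}+\jp{k}^{2\beta}\sum_{j:\,k\in K_j}\theta_j^2s_j^2.
\]
By \eqref{N1}, $z\in\ell^1_+$. For $k\in K_j$, \eqref{scal} and \eqref{N2} give
\[
Y_k(z)\ge\jp{k}^{2\beta}\theta_j^3s_j^2\,\omega\big(s_j\jp{k}^{\beta-m}\big)\ge c\jp{k}^{2\beta}g(s_j).
\]
Take the data provided by Theorem \ref{decay}(ii) for a large multiple of $z$. An optimal control $u\in\cU_\beta$ would satisfy $\int_{Q_k}u^2\ge s_j^2/8$ whenever $k\in K_j$. As the levels decrease geometrically, $\int_{Q_k}u^2\ge\frac3{32}\sum_{j:\,k\in K_j}s_j^2$. Hence
\[
\int\jp{x}^{2\beta}u^2\,dx\ge c\sum_jW_j=\infty,
\]
a contradiction.

\medskip\noindent{\bf Step 2: the case $m\le\beta$.}
Since $h$ is non-decreasing, $\Lambda$ is unbounded near $0$. Choose $s_j\le\min\{1,M_0\}$ with $s_{j+1}\le s_j/2$ and $\Lambda(s_j)\ge8^j$, and let $\theta_j=2^{-j}$.

If $\beta>0$, let $K_j$ consist of one point $k$ with $s_j^{-1/\beta}\le\jp{k}\le2s_j^{-1/\beta}$. If $\beta=m=0$, let $K_j$ be any set of $\lceil s_j^{-2}\rceil$ points. In both cases $W_j\asymp1$, which gives \eqref{N1}. Moreover $s_j\jp{k}^{\beta-m}\ge s_j^\kappa$ on $K_j$, and $g(s_j)\le8^{-j}s_j^2\omega(s_j^\kappa)$. This gives \eqref{N2}.

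\medskip\noindent{\bf Step 3: the case $m>\beta$.}
Use \eqref{dyadic}, keeping only the indices with $s_j\le1$. Then $\sum_j\lambda_j^\nu=\infty$. Put
\[
\Sigma_j=1+\sum_{i\le j}\lambda_i^\nu,\qquad X_j=\frac{\lambda_j^\nu}{\Sigma_j},\qquad\theta_j=\Sigma_j^{-1/(3\nu)}.
\]
By the Abel--Dini theorem, $\sum_j\lambda_j^\nu\Sigma_j^{-p}$ diverges for $p=1$ and converges for $p>1$. So $\sum X_j=\infty$ and $\sum\theta_j^2X_j<\infty$.

Define $R_j$ by $s_j^2R_j^{d+2\beta}=X_j$, and let $K_j=\{k;\ \jp{k}\le R_j\}$. If $R_j\ge1$, then $W_j\asymp X_j$. If $R_j<1$, then $K_j$ is empty and $X_j<s_j^2$, so these indices contribute finitely to $\sum X_j$. This proves \eqref{N1}.

For $k\in K_j$ let $y=s_jR_j^{\beta-m}$. Then $y\le s_j\jp{k}^{\beta-m}\le s_j\le1$, and the definition of $\omega$ gives
\[
\frac{\omega(y)}{y^\alpha}\ge\frac{\omega(s_j)}{s_j^\alpha}\ge\kappa^{-1/2}\,\frac{\omega(s_j^\kappa)}{s_j^{\alpha\kappa}}.
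\]
By \eqref{radius}, $(y/s_j^\kappa)^\alpha=X_j^{-1/\nu}=1/(\lambda_j\theta_j^3)$. Since $\lambda_j\le\Lambda(s_j)$, we conclude that
\[
\omega\big(s_j\jp{k}^{\beta-m}\big)\ge\omega(y)\ge c\,\frac{\omega(s_j^\kappa)}{\Lambda(s_j)\,\theta_j^3}=c\,\frac{g(s_j)}{s_j^2\,\theta_j^3}.
\]
This is \eqref{N2}.

\subsection{Necessity of convexity}

Suppose that $h$ is not convex. We use the classical oscillation mechanism of Young \cite{Young}, with data that belong to every class $\cD_n(m)$.

\medskip\noindent{\bf Step 1: the data.}
Let $(s_-,s_+)$ be a component of the set where $h$ exceeds its convex envelope, and let $\lambda$ be the slope of the envelope there. Then $h(s)-\lambda s$ attains its minimum over $[0,M_0]$ at $s_-$ and $s_+$, but not at $\bar s=(s_-+s_+)/2$.

Take $\zeta\in C_c^\infty(B_2)$ with $\zeta=1$ on $B_1$, and set
\[
\Phi=-\lambda\zeta\jp{x}^{2\beta},\qquad\mathcal H(x,s)=\jp{x}^{2\beta}h(s)+\Phi(x)s.
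\]
Let $\bar u=\bar s$ on $B_1$. Elsewhere let $\bar u(x)$ be the least minimum point of $\mathcal H(x,\cdot)$, which is lower semicontinuous in $x$ and vanishes outside $B_2$. Thus $\bar u\in\cU_\beta$.

Let $P(t,x)=\Gamma_{1+T-t}(x-3\mathbf e)$ and $V=\nabla P(T,\cdot)$. Then $V\cdot\nabla P\ge c|V|^2$, and $V$ vanishes only at $3\mathbf e$. We may therefore define
\[
\bar\Psi=\int_0^T\Gamma_{1+t}\,V\cdot\nabla P\,dt,\qquad f=\frac{(I-\Delta)\Phi}{\bar\Psi}\in C_c^\infty(B_2).
\]
For $\eta\in(0,1]$ take $q=I$, $\rho_0=\Gamma_1$, $G=0$, $G_T=P(T,\cdot)/\eta$ and
\[
b(x,s)=\eta\Big[f(x)\big(s-\cS\bar u(x)\big)+\big(s-\cS\bar u(x)\big)^2\Big]V(x).
\]
Hypothesis (H1) holds because $\cS\bar u\in C^1_b$. Since $b^{\bar u}=0$, we have $\rho^{\bar u}(t)=\Gamma_{1+t}$ and $p^{\bar u}=P/\eta$.

\medskip\noindent{\bf Step 2: a lower bound for the cost.}
For $u\in\cU_\beta$ put $\xi=\cS(u-\bar u)$ and $\Psi_u=\int_0^T\rho^u\,V\cdot\nabla P\,dt$. By \eqref{incr} and the symmetry of $\cS$,
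\[
J_0(u)-J_0(\bar u)=\int(f\xi+\xi^2)\Psi_u=\int\Phi(u-\bar u)+\int\xi^2\Psi_u+\int f\xi(\Psi_u-\bar\Psi).
\]
By Proposition \ref{gauss}, $0<\rho^u\le C$, and $\rho^u\ge c$ on $(0,T)\times B_2$, uniformly in $u$ and $\eta$. Hence $\|f\xi\|_2^2\le C\int\xi^2\Psi_u$. The difference $\rho^u-\rho^{\bar u}$ solves the heat equation with source $-\nabla\cdot(b^u\rho^u)$ and zero initial value. So
\[
\|\Psi_u-\bar\Psi\|_2^2\le C\|b^u\rho^u\|^2\le C\eta^2\iint\xi^2|V|^2\rho^u\le C\eta^2\int\xi^2\Psi_u.
\]
Fixing $\eta$ small, we obtain
\[
J(u)\ge J_0(\bar u)-\int\Phi\bar u+\int\mathcal H(x,u)\,dx+\frac12\int\xi^2\Psi_u.
\]

\medskip\noindent{\bf Step 3: the infimum is not attained.}
It follows that $J(u)\ge J_*$, where
\[
J_*=J_0(\bar u)-\int\Phi\bar u+\int\min_s\mathcal H(x,s)\,dx.
\]
Equality would force $\xi=0$, that is $u=\bar u$. It would also force $u(x)$ to minimize $\mathcal H(x,\cdot)$ almost everywhere, which $\bar u$ fails to do on $B_1$. So $J(u)>J_*$ for all $u\in\cU_\beta$.

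Now let $u_j=\bar u$ outside $B_1$, and inside $B_1$ let $u_j$ alternate between $s_-$ and $s_+$ on parallel slabs of width $1/j$. Then $u_j\to\bar u$ weakly$^*$, and $u_j(x)$ minimizes $\mathcal H(x,\cdot)$ for every $x$. By Lemma \ref{duality},
\[
J(u_j)=J_0(u_j)-\int\Phi u_j+\int\min_s\mathcal H(x,s)\,dx\longrightarrow J_*.
\]
Hence $(P)$ has no optimal control, and Theorem \ref{main} is proved. \qed

\begin{corollary}
Let $h(s)=s^r$ with $r\ge1$, and let $r_*=3+\alpha\kappa$. Existence for all data in $\cD_n(m)$ holds if $r<r_*$ and fails if $r>r_*$. At $r=r_*$ it holds exactly when $m=0<\beta$, or when $m\le\beta$ and $d\ne2n$.
\end{corollary}

\begin{proof}
For $s\le1$, $\Lambda(s)$ equals $s^{r_*-r}$ if $d\ne2n$, and $s^{r_*-r}\sqrt{1+\kappa\log(1/s)}$ if $d=2n$. Apply Theorem \ref{main}.
\end{proof}

\section{Final comments}

The two conditions in Theorem \ref{main} exclude different failures. Without convexity, minimizing sequences can oscillate inside a bounded set. For convex $h$ there is always a minimizer in $\cV$, and \Hs\ decides whether it must decay fast enough to lie in $\cU_\beta$. This second obstruction has no counterpart for controls supported in a fixed bounded set, as in \cite{AD25}.

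In all our examples $q$ is $I$ or $(1+\eta s)I$, so it has a square root of class $C_b^2$. By the equivalence proved in \cite[Section 3]{AD26}, Theorem \ref{main} with $m=2$ and $\beta>0$ therefore also characterizes existence for the stochastic problem $(P_S)$ of that paper. Although $(P)$ and $(P_S)$ agree whenever both are defined, the finite variance assumed in $(P_S)$ strictly enlarges the class of costs for which existence always holds.

The densities in Proposition \ref{lower} concentrate at smaller and smaller scales. We have not determined the threshold for smoother classes of data, such as $\rho_0\in H^1$, or for time-dependent controls.

\section{Appendix}

We use the following known results. In both, $C$ depends only on $T$, $d$, the ellipticity constant and the stated bounds on the coefficients.

\begin{proposition}[Aronson \cite{Aronson}]\label{gauss}
Let $A_{ij}$ and $A_i$ be bounded and measurable, with $(A_{ij})$ uniformly positive definite. The weak solution of $\partial_t\rho=\partial_i(A_{ij}\partial_j\rho+A_i\rho)$ with initial value $0\le\rho_0\in L^2$ satisfies
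\[
C^{-1}\,\Gamma_{t/C}*\rho_0\le\rho(t)\le C\,\Gamma_{Ct}*\rho_0,\qquad0<t\le T.
\]
\end{proposition}

Equation \eqref{FP} has this form, with $A_{ij}=\frac12q^u_{ij}$ and $A_i=\frac12\partial_jq^u_{ij}-b^u_i$.

\begin{proposition}\label{parabolic}
Let $\tilde L=\tilde a_{ij}(x)\partial_{ij}+\tilde b(x)\cdot\nabla+\tilde c(x)$, where $\tilde a\in W^{1,\infty}$ is symmetric and uniformly positive definite and $\tilde b,\tilde c\in L^\infty$. For $f\in L^2H^{-1}$ and $y(0)\in L^2$, each of the equations $\partial_ty=\tilde Ly+f$ and $\partial_ty=\tilde L^*y+f$ has a unique weak solution, and
\[
\|y\|_{L^2H^1}\le C\big(\|f\|_{L^2H^{-1}}+\|y(0)\|_2\big).
\]
For the first equation, if $f$ is square-integrable and $y(0)=0$, then $\|y\|_{L^2H^2}\le C\|f\|$.
\end{proposition}

The first part is Lions' theorem with its energy estimate \cite[Chapter 3]{LM}. The second is maximal $L^2$ regularity; see \cite{Krylov} or \cite[Proposition 6.2]{AD26}.

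\begin{thebibliography}{99}

\bibitem{AD25} \c{S}.-L. Ani\c{t}a, L. Di Persio, Nonlocal stochastic optimal control for diffusion processes: existence, maximum principle and financial applications, arXiv:2503.05912 (2025).

\bibitem{AD26} \c{S}.-L. Ani\c{t}a, L. Di Persio, A nonlocal stochastic optimal control with elliptic-type smoothing, arXiv:2610.10029 (2026).

\bibitem{Aronson} D.G. Aronson, Non-negative solutions of linear parabolic equations, \emph{Ann. Scuola Norm. Sup. Pisa} (3) 22 (1968), 607--694.

\bibitem{BB} T. Breitenbach, A. Borz\`{\i}, The Pontryagin maximum principle for solving Fokker--Planck optimal control problems, \emph{Comput. Optim. Appl.} 76 (2020), 499--533.

\bibitem{CW} E. Casas, D. Wachsmuth, A note on existence of solutions to control problems of semilinear partial differential equations, \emph{SIAM J. Control Optim.} 61 (2023); arXiv:2203.12996.

\bibitem{Davies} E.B. Davies, \emph{Heat Kernels and Spectral Theory}, Cambridge University Press, 1989.

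\bibitem{FG} A. Fleig, R. Guglielmi, Optimal control of the Fokker--Planck equation with space-dependent controls, \emph{J. Optim. Theory Appl.} 174 (2017), 408--427.

\bibitem{GOSW} S. G\"ottlich, B. Oppeneiger, M. Schaller, K. Worthmann, Spatial exponential decay of perturbations in optimal control of general evolution equations, \emph{ESAIM Control Optim. Calc. Var.} 32 (2026), 11.

\bibitem{Krylov} N.V. Krylov, \emph{Lectures on Elliptic and Parabolic Equations in Sobolev Spaces}, American Mathematical Society, 2008.

\bibitem{LM} J.-L. Lions, E. Magenes, \emph{Non-Homogeneous Boundary Value Problems and Applications}, Vol. I, Springer, 1972.

\bibitem{Young} L.C. Young, \emph{Lectures on the Calculus of Variations and Optimal Control Theory}, Saunders, 1969.

\end{thebibliography}
\end{document}
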